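\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\tr}{\mathsf{trace}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bv}[1]{\mathbf{#1}}

\title{Size thresholds for a polynomial positivity question of\\ Collins, Dykema, and Torres-Ayala}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the coefficient of $t^4$ in $\tr((A+tB)^8)$ is a sum of squares in the entries of the $n\times n$ symmetric matrices $A$ and $B$ if and only if $n\le 12$. When the exponent is any multiple $m$ of $8$, the largest admissible $n$ lies between $m/2$ and $3m+4$. We also prove that a coefficient is a sum of squares for every $n$ exactly when it has a non-commutative sum of squares certificate.
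\end{abstract}

\section{Introduction}

Let $A=(a_{ij})$ and $B=(b_{ij})$ be real symmetric $n\times n$ matrices, and let $p_{m,r}$ be the coefficient of $t^r$ in $\tr((A+tB)^m)$. The following was posed as a question by Collins, Dykema, and Torres-Ayala in~\cite{Collins}.
\begin{conjecture}\label{conjecture:CDTA}
If $m\ge r\ge 0$ are even, then $p_{m,r}\ge 0$.
\end{conjecture}
Its counterpart for positive semidefinite matrices, with no parity condition, is the form given by Lieb and Seiringer (see~\cite{LiebSeiringer}) to the conjecture of Bessis, Moussa, and Villani (see~\cite{BMV}), which Stahl proved in~\cite{Stahl}. Conjecture~\ref{conjecture:CDTA} is now a theorem too: it follows by applying Hein\"avaara's result~\cite[Corollary~1.2]{Heinavaara} to the function $x^m$. That proof is analytic, and does not say whether $p_{m,r}$ is a sum of squares of polynomials in the variables $a_{ij}$ and $b_{ij}$. Kim, Miller, and Zinnel asked in~\cite[Question~4.1]{KMZ} whether it always is, even with a Gram matrix of non-negative integers.

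A certificate for one size restricts to all smaller sizes. We therefore let $N(m,r)$ be the supremum of the sizes $n$ for which $p_{m,r}$ is a sum of squares. Note $N(m,r)=N(m,m-r)$. In this language, \cite{KMZ} proves $N(4,2)=\infty$, and the main theorem of Green and Kim in~\cite{GreenKim} is $N(6,2)=\infty$.

More is known through non-commuting variables. We have $p_{m,r}=\tr(S_{m,r}(A,B))$, where $S_{m,r}$ is the sum of all words of length $m$ in two letters that use the second letter $r$ times. Let $*$ denote reversal of words, and let $\Theta^2$ be the set of real non-commutative polynomials that are sums of commutators and Hermitian squares $gg^*$. Since $\tr(gg^*)$ is the sum of the squares of the entries of $g$, the condition $S_{m,r}\in\Theta^2$ implies $N(m,r)=\infty$. By~\cite[Section~3]{Collins}, this condition holds when $r\le 2$, and when $r=4$ and $m\equiv 2 \pmod 4$ (see also Burgdorf~\cite{Burgdorf}). It fails for $(m,r)=(8,4)$ by~\cite[Proposition~3.8]{Collins}. For that pair, \cite{KMZ} constructs commutative certificates for $n\le 5$, with $A$ taken diagonal.

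Our main theorem determines $N(8,4)$, gives certificates for all the exponents left out when $r=4$, and answers the question in~\cite{KMZ} negatively.

\begin{theorem}\label{theorem:main}
Let $m\ge 8$ be a multiple of $4$.
\begin{itemize}
\item[(a)] If $n\le m/2$, then $p_{m,4}$ is a sum of squares of polynomials in the entries of $A$ and $B$.
\item[(b)] If $8$ divides $m$ and $n\ge 3m+5$, then $p_{m,4}$ is not a sum of squares, even when $A$ is restricted to be diagonal. Thus $m/2\le N(m,4)\le 3m+4$ for these $m$.
\item[(c)] The polynomial $p_{8,4}$ is a sum of squares if and only if $n\le 12$.
\end{itemize}
\end{theorem}

Part (b) implies that $S_{m,4}\notin\Theta^2$ for every multiple $m$ of $8$. For these $m$, then, the certificates in (a) and (c) cannot come from Hermitian squares. Our second theorem shows that certificates of this kind are always limited to finitely many sizes.

\begin{theorem}\label{theorem:transfer}
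Let $f=f^*$ be a real polynomial in finitely many non-commuting letters, homogeneous of degree $2k\ge 4$. Then the trace of $f$ on symmetric $n\times n$ matrices is a sum of squares in their entries for every $n$ if and only if $f\in\Theta^2$.
\end{theorem}

\begin{corollary}\label{corollary:large-r}
If $m$ and $r$ are even, $6\le r\le m-6$, and $m\ne 14$, then $N(m,r)$ is finite.
\end{corollary}

Section~\ref{section:definitions} defines the objects in our certificates, and Section~\ref{section:relevance} relates them to $p_{m,4}$. Parts (a), (b), and (c) of Theorem~\ref{theorem:main} are proved in Sections~\ref{section:lower}, \ref{section:upper}, and~\ref{section:eight}. Theorem~\ref{theorem:transfer} and its corollary are proved in Section~\ref{section:transfer}, which ends with the cases we do not decide. No proof of Theorem~\ref{theorem:main} or~\ref{theorem:transfer} needs a computer.

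\subsection{Notation for sums of squares}\label{section:notation}

We write $P\succeq P'$ if $P-P'$ is a sum of squares of real polynomials. For vectors, matrices, and larger arrays, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the entrywise Euclidean inner product and norm. The sum of all monomials of degree $k$ in the listed arguments is denoted $h_k(\cdots)$. We use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{equation:CS}
k\sum_{i=1}^k x_i^2-\Big(\sum_{i=1}^k x_i\Big)^2=\sum_{i<j}(x_i-x_j)^2\succeq 0.
\end{equation}

A sum of squares can be written as $P=\|\bv q\|^2$, where $\bv q$ is a polynomial with coefficients in a Euclidean space. If $P$ is homogeneous of degree $2k\ge0$ in some of its variables, then comparing highest and lowest terms shows that $\bv q$ is homogeneous of degree $k$ in them. If $P$ is invariant under relabeling the indices by $\mathfrak S_n$, we may replace $\bv q$ by the direct sum of its $n!$ relabelings, divided by $\sqrt{n!}$. Inner products of coefficients of $\bv q$ are then unchanged by relabeling, and we call $\bv q$ \emph{symmetrized}. This averaging is standard (see~\cite{GatermannParrilo}).

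\section{Definitions of relevant matrices and polynomials}\label{section:definitions}

Through Section~\ref{section:eight}, we write $m=2d+4$ and $d=2D$, where $D\ge1$.

\subsection{Definition of $F_j$, $H$, and $W$}

For $0\le j\le D$, let
\[
F_j=\sum A^iBA^{d-i-s}BA^s,
\]
summed over the pairs $(i,s)$ with $i\in\{j-1,j\}$, $i\ge0$, $s\ge j$, and $i+s\le d$. This is the formula used in~\cite[Proposition~3.3]{Collins} for odd $d$. For even $d$ it leaves an error term $W$, which we will control using $H$:
\[
W=\sum_{k=0}^d(-1)^k\,\tr\big((A^kBA^{d-k}B)^2\big),\qquad
H=\sum_{k=0}^d\tr(A^kBA^{d-k}B).
\]
For example, when $m=8$ we have $F_0=BA^2B+BABA+B^2A^2$ and $F_1=BABA+B^2A^2+AB^2A$.

\subsection{Definition of $Q$, $E_1$, $E_2$, and $E_3$}

These polynomials are used only for $m=8$. Let $X$ and $M$ be arbitrary real $n\times n$ matrices. Write $M=S+K$ with $S$ symmetric and $K$ skew-symmetric, and let $Z=SK+KS$, which is skew-symmetric. Put
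\begin{gather*}
\tau=\tr(S),\quad \sigma=\|S\|^2,\quad s_3=\tr(S^3),\quad s_4=\|S^2\|^2,\quad \kappa=\|K\|^2,\quad k_4=\|K^2\|^2,\\
\omega=-\tr(SK^2),\qquad u=-\tr(S^2K^2),\qquad v=-\tr(SKSK).
\end{gather*}
Then
\begin{equation}\label{equation:Z}
\|Z\|^2=2u+2v,\qquad \|SK-KS\|^2=2u-2v,\qquad \ip ZK=2\omega.
\end{equation}
We define four polynomials in $(X,M)$:
\begin{align*}
Q&=4\|X\|^2+8\ip{X}{2S^2+Z}+15s_4-k_4+4u+2v,\\
E_1&=\tr(X^2)-\tr((MM^T)^2),\\
E_2&=\tr(XM^2)-\tr(M^3M^T),\\
E_3&=\tr(M)\big(\tr(XM)-\tr(M^2M^T)\big).
\end{align*}

\section{Proof of relevance to $p_{m,4}$}\label{section:relevance}

Let $[\alpha,\beta,\gamma,\delta]=\tr(A^\alpha BA^\beta BA^\gamma BA^\delta B)$. Marking one of the four letters $B$ in a word and rotating it to the end gives
\begin{equation}\label{equation:cyclic}
p_{m,4}=\frac m4\sum_{\alpha+\beta+\gamma+\delta=2d}[\alpha,\beta,\gamma,\delta].
\end{equation}

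\begin{lemma}\label{lemma:identity}
We have $\displaystyle \frac4m\,p_{m,4}=2\sum_{j=0}^D\|F_j\|^2-W$ and $\displaystyle\sum_{j=0}^D\tr(F_j)=(D+1)H$.
\end{lemma}
\begin{proof}
The terms $(i,s)$ and $(i',s')$ of $F_j$ contribute $[i+i',\,d-i-s,\,s+s',\,d-i'-s']$ to $\|F_j\|^2$. Fix $(\alpha,\beta,\gamma,\delta)$ with sum $2d$. It occurs once for each choice of $j$ and of non-negative $i,i'\in\{j-1,j\}$ with
\[
i+i'=\alpha,\qquad d-\beta\ge i+j,\qquad d-\delta\ge i'+j.
\]
(These conditions force $j\le D$.) The two candidates for $(i+j,i'+j)$ are $(\alpha,\alpha)$ and $(\alpha+1,\alpha+1)$ when $\alpha$ is even, and $(\alpha,\alpha+1)$ and $(\alpha+1,\alpha)$ when $\alpha$ is odd. Also
\[
\min(d-\beta,d-\delta)-\alpha=\tfrac12\big(\gamma-\alpha-|\beta-\delta|\big).
\]
So the tuple occurs twice, once, or never according as $\gamma-\alpha-|\beta-\delta|$ is positive, zero, or negative. The one exception is that it never occurs if $\alpha=\gamma$ is odd and $\beta=\delta$.

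Now average this count over the four rotations of the tuple, which all give the same trace. The average is $\frac12$ unless $\alpha=\gamma$ and $\beta=\delta$. In that case $\beta=d-\alpha$ has the parity of $\alpha$, and the average is $\frac12(1+(-1)^\alpha)$. With \eqref{equation:cyclic}, this proves the first identity.

Let $\eta_k=\tr(A^kBA^{d-k}B)=\eta_{d-k}$. The sum $i+j$ takes each non-negative value once, so exactly $k+1$ triples $(j,i,s)$ have $i+s=k$. Hence $\sum_j\tr(F_j)=\sum_k(k+1)\eta_k=(D+1)H$.
\end{proof}

\begin{lemma}\label{lemma:Q}
If $X=A^2B^2$ and $M=AB$, then $p_{8,4}=2Q$ and
\begin{equation}\label{equation:relations}
\tr(X)=\sigma+\kappa,\qquad \ip X{S-K}=s_3+\omega,\qquad \ip X{S^2+K^2-Z}=s_4-k_4.
\end{equation}
\end{lemma}
\begin{proof}
Give $M$ weight $1$ and $X$ weight $2$. Table~\ref{table:words} lists all words of weight at most $4$ in $X,M,X^T,M^T$, up to rotation and transposition. Beside each is the resulting word in $A$ and $B$, up to rotation and reversal.

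\begin{table}[ht]
\centering
\begin{tabular}{ll|llr}
\multicolumn{2}{c|}{weight at most $3$}&\multicolumn{2}{c}{weight $4$}&count\\\hline
$M$&$AB$&$XX^T$&$AAAABBBB$&8\\
$M^2$&$ABAB$&$X(M^T)^2$&$AAABABBB$&16\\
$MM^T,\ X$&$AABB$&$XMM^T$&$AAABBABB$&8\\
$M^3$&$ABABAB$&$XM^TM$&$AABAABBB$&8\\
$XM^T$&$AAABBB$&$(MM^T)^2,\ X^2$&$AABBAABB$&4\\
$M^2M^T,\ XM$&$AABABB$&$M^3M^T,\ XM^2$&$AABABABB$&16\\
&&$M^2(M^T)^2$&$AABABBAB$&8\\
&&$M^4$&$ABABABAB$&2
\end{tabular}
\caption{Words in $X=A^2B^2$ and $M=AB$. The last column distributes the $70$ words of $S_{8,4}$.}\label{table:words}
\end{table}

Expanding $M=S+K$ gives $M^2=S^2+K^2+Z$ and $MM^T+M^TM=2S^2-2K^2$, as well as
\begin{align*}
\tr(MM^T)&=\sigma+\kappa,&\tr(M^2M^T)&=s_3+\omega,\\
\tr((MM^T)^2)&=s_4+k_4+4u-2v,&\tr(M^3M^T)&=s_4-k_4,\\
\tr(M^2(M^T)^2)&=s_4+k_4+2v,&\tr(M^4)&=s_4+k_4-4u-2v.
\end{align*}
Adding the traces of weight $4$ with the listed counts gives $2Q$. The three cells containing two words give \eqref{equation:relations}.
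\end{proof}

\section{Proof of existence of certificates for $n\le m/2$}\label{section:lower}

\begin{lemma}\label{lemma:Psi}
For every $D\ge0$, the following polynomial is a sum of squares:
\[
\Psi_D=2h_{2D}(x,y)h_{2D}(z,w)-h_{2D}(-xz,yw)-h_{2D}(-xw,yz).
\]
\end{lemma}
\begin{proof}
Note $\Psi_0=0$. For $D\ge1$, let $P=x^{2D}+y^{2D}$ and $G=xy\,h_{2D-2}(x,y)$, so that $h_{2D}(x,y)=P+G$. Let
\[
L_D=P+2G=(x+y)^2h_{D-1}(x^2,y^2)\succeq0.
\]
A prime denotes the same polynomial in $(z,w)$. Splitting the last two terms of $\Psi_D$ in the same way gives
\[
\Psi_D+xyzw\,\Psi_{D-1}=2(P+G)(P'+G')+2GG'-PP'=L_DL_D'.
\]
Thus $\Psi_1\succeq0$, and for $D\ge2$,
\[
\Psi_D=L_DL_D'-xyzw\,L_{D-1}L_{D-1}'+(xyzw)^2\Psi_{D-2}.
\]
Since $L_D\succeq\frac12(x^2+y^2)L_{D-1}$, we have
\[
L_DL_D'-xyzw\,L_{D-1}L_{D-1}'\succeq\tfrac14\big((xz-yw)^2+(xw-yz)^2\big)L_{D-1}L_{D-1}'\succeq0,
\]
and the lemma follows by induction.
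\end{proof}

\begin{lemma}\label{lemma:HW}
For every $n$, we have $H^2\succeq W$.
\end{lemma}
\begin{proof}
Let $x,y,z,w$ act on arrays with four indices by applying $A$ to the first, second, third, and fourth index. These operators are self-adjoint and commute. Hence $\ip{\bv c}{\phi\,\bv c}\succeq0$ whenever $\phi(x,y,z,w)$ is a sum of squares and $\bv c$ has polynomial entries.

Let $\bv b_{ijkl}=b_{ij}b_{kl}$ and $\bv b'_{ijkl}=b_{kj}b_{il}$. For $\mu=x^\alpha y^\beta z^\gamma w^\delta$ we have
\[
\ip{\bv b}{\mu\,\bv b'}=[\alpha,\beta,\gamma,\delta],\qquad
\ip{\bv b}{\mu\,\bv b}=\tr(A^\alpha BA^\beta B)\,\tr(A^\gamma BA^\delta B).
\]
Take $\phi=h_d(-xz,yw)$, which is a sum of squares because $2h_d(x,y)=L_D+x^d+y^d$. Then $W=\ip{\bv b}{\phi\,\bv b'}$. As $\phi$ is symmetric in $x$ and $z$, we have $\ip{\bv b'}{\phi\,\bv b'}=\ip{\bv b}{\phi\,\bv b}$. As $\bv b$ is symmetric in its last two indices, we have $\ip{\bv b}{\Psi_D\bv b}=2H^2-2\ip{\bv b}{\phi\,\bv b}$. Therefore, by Lemma~\ref{lemma:Psi},
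\[
2(H^2-W)=\ip{\bv b}{\Psi_D\bv b}+\ip{\bv b-\bv b'}{\phi\,(\bv b-\bv b')}\succeq0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}(a)]
Apply \eqref{equation:CS} to the $n(D+1)$ diagonal entries of $F_0,\dots,F_D$. By Lemmas~\ref{lemma:identity} and~\ref{lemma:HW},
\[
\frac4m\,p_{m,4}\succeq\frac{2(D+1)}nH^2-W\succeq\Big(\frac m{2n}-1\Big)H^2.\qedhere
\]
\end{proof}

\section{Proof of non-existence of certificates for $n\ge3m+5$}\label{section:upper}

Suppose $8$ divides $m$, so $D$ is odd, and let $n\ge4$. Take $A=\diag(a_1,\dots,a_n)$ and set the diagonal of $B$ to zero. By \eqref{equation:cyclic},
\[
\frac1m\,p_{m,4}=\frac14\sum_{i,j,k,l}h_{2d}(a_i,a_j,a_k,a_l)\,b_{ij}b_{jk}b_{kl}b_{li}.
\]
Assume this equals $\|\bv q\|^2$ with $\bv q$ symmetrized. We will deduce that $n\le3m+4$.

\subsection{Coefficients of $\bv q$}

For distinct indices, let $\bv U_{ij}$, $\bv V_{ijk}$, and $\bv Z_{ij|kl}$ be the coefficients in $\bv q$ of $b_{ij}^2$, of $b_{ij}b_{jk}$, and of $b_{ij}b_{kl}$. They are forms of degree $d$ in the $a$ variables. Each involves only the $a$ variables named by its indices: once the other $b$ variables are set to zero, $p_{m,4}$ involves no others, so neither does $\bv q$. Comparing coefficients of $b_{12}^4$, $b_{12}^2b_{23}^2$, $b_{12}^2b_{34}^2$, and $b_{12}b_{23}b_{34}b_{41}$ gives
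\begin{align}
\|\bv U_{12}\|^2&=\tfrac12h_{2d}(a_1,a_1,a_2,a_2),\label{equation:edge}\\
\|\bv V_{123}\|^2+2\ip{\bv U_{12}}{\bv U_{23}}&=h_{2d}(a_1,a_2,a_2,a_3),\label{equation:path}\\
\|\bv Z_{12|34}\|^2+2\ip{\bv U_{12}}{\bv U_{34}}&=0,\label{equation:matching}\\
\ip{\bv V_{123}}{\bv V_{143}}+\ip{\bv V_{214}}{\bv V_{234}}+\ip{\bv Z_{12|34}}{\bv Z_{14|32}}&=h_{2d}(a_1,a_2,a_3,a_4).\label{equation:cycle}
\end{align}
Let $\bv u_{ij}$ be the coefficient of $a_i^d$ in $\bv U_{ij}$. Then $\|\bv u_{ij}\|^2=d+\frac12$ by \eqref{equation:edge}. Put
\[
c_1=\ip{\bv u_{21}}{\bv u_{23}},\quad c_2=\ip{\bv u_{12}}{\bv u_{32}},\quad c_3=\ip{\bv u_{12}}{\bv u_{23}},\quad \varepsilon=-2\ip{\bv u_{12}}{\bv u_{34}}.
\]
By \eqref{equation:matching}, $\bv Z_{ij|kl}$ is homogeneous of degree $D$ in $(a_i,a_j)$ and in $(a_k,a_l)$. Its coefficients at $a_i^Da_k^D$, $a_i^Da_l^D$, $a_j^Da_k^D$, and $a_j^Da_l^D$ all have squared norm $\varepsilon$.

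\subsection{Forced inner products}

As in the non-commutative arguments of~\cite[Section~2]{Collins}, we first show that certain coefficients must coincide. At $a_1=1$ and $a_3=0$, write $\bv V_{123}=\sum_j\bv v_ja_2^j$ and $\bv V_{143}=\sum_j\bv v_j'a_4^j$. For $k\notin\{1,3\}$, let $\bv g_k$ be the coefficient of $a_1^Da_k^D$ in $\bv V_{1k3}$ minus its coefficient of $a_1^d$. Thus $\bv g_2=\bv v_D-\bv v_0$ and $\bv g_4=\bv v_D'-\bv v_0'$.

\begin{lemma}\label{lemma:forced}
We have $\|\bv g_2\|^2=1-2c_3$ and $\sum_{j=0}^d(-1)^j\ip{\bv v_j}{\bv v_{d-j}'}=-\ip{\bv g_2}{\bv g_4}$.
\end{lemma}
\begin{proof}
Set $a_1=1$ and $a_3=0$. Then $\bv V_{234}$ is homogeneous of degree $d$ in $(a_2,a_4)$, and the third term of \eqref{equation:cycle} is divisible by $a_2^Da_4^D$. Hence
\begin{equation}\label{equation:ones}
\ip{\bv v_j}{\bv v_k'}=1\quad\text{whenever } j+k<d.
\end{equation}
By \eqref{equation:path},
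\begin{equation}\label{equation:norms}
\Big\|\sum_j\bv v_jy^j\Big\|^2=\sum_{s=0}^d(s+1)y^s-2c_3y^d+O(y^{d+1}),
\end{equation}
and the same holds for the $\bv v_j'$. So $\|\sum_j(\bv v_j-\bv v_j')y^j\|^2=O(y^d)$, which forces $\bv v_j=\bv v_j'$ for $j<D$. By \eqref{equation:ones}, these vectors all equal one unit vector $\bv e$, and $\ip{\bv e}{\bv v_k}=\ip{\bv e}{\bv v_k'}=1$ for $k<d$. In particular, $\bv g_2$ and $\bv g_4$ are orthogonal to $\bv e$.

Next take the coefficient of $a_1^da_2^d$ in \eqref{equation:cycle}. The third term contributes nothing. The first contributes $\ip{\bv v_d}{\bv e}$, and so does the second, by the relabeling $(1\,2)(3\,4)$. Thus $\ip{\bv v_d}{\bv e}=\frac12$, and likewise $\ip{\bv v_d'}{\bv e}=\frac12$.

It follows that $\ip{\bv v_j}{\bv v_{d-j}}$ and $\ip{\bv v_j}{\bv v_{d-j}'}$ both equal $\frac12$ for $j\in\{0,d\}$, and both equal $1$ for all other $j\ne D$. For $j=D$ they equal $1+\|\bv g_2\|^2$ and $1+\ip{\bv g_2}{\bv g_4}$. The coefficient of $y^d$ in \eqref{equation:norms} now gives the first claim. The second holds because $d$ is even and $D$ is odd.
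\end{proof}

\subsection{The bound on $n$}

For $k\notin\{1,3\}$, let $\bv s_k$ and $\bv t_k$ be the values of $\bv V_{1k3}$ at $(a_1,a_k,a_3)=(1,0,-1)$ and $(0,1,0)$. By \eqref{equation:path},
\[
\|\bv s_2\|^2=1-2c_2,\qquad \|\bv t_2\|^2=2d+1-2c_1.
\]
Set $(a_1,a_3,a_4)=(1,-1,0)$ in \eqref{equation:cycle}, and take the coefficients of $a_2^0$ and $a_2^d$. Both times the right side gives $1$, and the third term is at most $\varepsilon$ in absolute value. After the relabeling $(1\,2)(3\,4)$, the second term gives $\ip{\bv t_2}{\bv t_4}$ and the alternating sum of Lemma~\ref{lemma:forced}, respectively. Therefore
\[
\ip{\bv s_2}{\bv s_4}+\ip{\bv t_2}{\bv t_4}\le1+\varepsilon,\qquad
\ip{\bv t_2}{\bv s_4}-\ip{\bv g_2}{\bv g_4}\ge1-\varepsilon.
\]
Since $\ip{\bv s_2}{\bv t_4}=\ip{\bv t_2}{\bv s_4}$, the $n-2$ vectors $\bv r_k=(\bv s_k-\bv t_k)\oplus\sqrt2\,\bv g_k$ have pairwise inner products at most $3\varepsilon-1$. From $\|\sum_k\bv r_k\|^2\ge0$ we get
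\begin{equation}\label{equation:simplex}
n-3\le\|\bv r_2\|^2+3(n-3)\varepsilon.
\end{equation}
Let $c=c_1+c_2+2c_3$. Then
\[
\|\bv r_2\|^2\le3\|\bv s_2\|^2+3\|\bv t_2\|^2+6\|\bv g_2\|^2=3m-6c,
\]
while
\[
0\le\frac1{n(n-1)}\Big\|\sum_{i\ne j}\bv u_{ij}\Big\|^2=\sum_{i\ne j}\ip{\bv u_{12}}{\bv u_{ij}}\le(2d+1)+(n-2)c-\tfrac12(n-2)(n-3)\varepsilon.
\]
When these two bounds are inserted in \eqref{equation:simplex}, the terms in $c$ cancel, leaving
\[
n-3\le3m+\frac{6(m-3)}{n-2}.
\]
For $n\ge3m+5$ the last fraction is less than $2$, a contradiction. This proves Theorem~\ref{theorem:main}(b).\qed

\section{Proof of the exact threshold for $m=8$}\label{section:eight}

\subsection{A certificate for $n\le12$}

Let $n\le12$, $X=A^2B^2$, and $M=AB$. Define
\[
Y=50X+105S^2+5K^2+45Z-\tau(S-K).
\]
To expand $\|Y\|^2$, write $105S^2+5K^2+45Z=50(2S^2+Z)+5(S^2+K^2-Z)$ and use \eqref{equation:Z} and \eqref{equation:relations}. We obtain $\tr(Y)=155\sigma+45\kappa-\tau^2$ and
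\begin{equation}\label{equation:Y}
625Q=\|Y\|^2-2150s_4-150k_4-500u-2800v+310\tau s_3-90\tau\omega-\tau^2(\sigma+\kappa).
\end{equation}
We need three further inequalities. First, let $T_{ijkl}=S_{ik}S_{jl}-S_{il}S_{jk}-\frac3{10}K_{ij}K_{kl}$, and let $G=\tau S-S^2+\frac3{10}K^2$, so $G_{ik}=\sum_{j\ne i}T_{ijkj}$. Then
\begin{align*}
\|T\|^2&=2\sigma^2-2s_4-\tfrac65v+\tfrac9{100}\kappa^2,\\
\|G\|^2&=\tau^2\sigma-2\tau s_3+s_4+\tfrac35(u-\tau\omega)+\tfrac9{100}k_4.
\end{align*}
Each entry $T_{ijkj}$ with $j\ne i$ appears a second time as $-T_{jikj}$. So \eqref{equation:CS} gives $\|T\|^2\succeq\frac2{11}\|G\|^2$.

Second, let $V_{ijkl}=K_{ij}S_{kl}+K_{jk}S_{il}+K_{ki}S_{jl}$, which is alternating in $i,j,k$. We have $3\sigma\kappa-6u=\|V\|^2\succeq3\sum_{i,j,k}V_{ijkk}^2$. The sum $\sum_kV_{ijkk}=(\tau K-Z)_{ij}$ has at most $10$ non-zero terms, so
\[
\sigma\kappa-2u\succeq\tfrac1{10}\|\tau K-Z\|^2.
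\]
Third, replacing $S$ by $K$ in $V$ gives an array of squared norm $3\kappa^2-6k_4$, so $\kappa^2\succeq2k_4$.

Consequently, each of the following is a sum of squares:
\begin{align*}
R_1&=\|Y\|^2-\tfrac1{12}\tr(Y)^2,&R_2&=1000\|T\|^2-155\|G\|^2,\\
R_3&=5\|5\tau S+2K^2\|^2,&R_4&=1160(\sigma\kappa-2u)-116\|\tau K-Z\|^2.
\end{align*}
Here $R_3=125\tau^2\sigma-100\tau\omega+20k_4$. Subtracting from \eqref{equation:Y} gives
\begin{align*}
625Q-R_1-R_2-R_3={}&\tfrac{25}{12}\sigma^2+5s_4+\tfrac{19}6\tau^2\sigma+\tfrac1{12}\tau^4+\tfrac{315}4(\kappa^2-2k_4)+\tfrac{29}{20}k_4\\
&+\tfrac{2325}2\sigma\kappa-407u-1600v-83\tau\omega-\tfrac{17}2\tau^2\kappa.
\end{align*}
The first line on the right is a sum of squares. By \eqref{equation:Z}, the second line equals
\[
R_4+\tfrac52\sigma\kappa+\tfrac{3513}4\|SK-KS\|^2+\Big(\tfrac{777}4\|Z\|^2-\tfrac{547}2\ip Z{\tau K}+\tfrac{215}2\|\tau K\|^2\Big).
\]
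The expression in parentheses is a sum of squares because $547^2<2\cdot777\cdot215$. Hence $p_{8,4}=2Q\succeq0$.

\subsection{The polynomials that can appear in a certificate}

\begin{lemma}\label{lemma:structure}
Let $n\ge3$, and let $q(A,B)$ be a real polynomial, homogeneous of degree $2$ in $A$ and in $B$. Suppose $|q|\le C(\|A^2B^2\|+\|AB\|^2)$ for some constant $C$. Then $q=\ip\Xi{A^2B^2}+\tilde q(AB)$ for a real matrix $\Xi$ and a real quadratic form $\tilde q$.
\end{lemma}
\begin{proof}
Below, $C'$ denotes various constants. In dimension at least $2$, the dot product $e\cdot f$ is an irreducible polynomial that changes sign, so it divides every real polynomial vanishing on its real zeros.

\emph{Step 1: $A$ of rank one.} Fix a unit vector $e$, and write $B=\left[\begin{smallmatrix}\beta&b^T\\b&B'\end{smallmatrix}\right]$ relative to $\mathbb Re\oplus e^\perp$. The hypothesis gives
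\[
|q(ee^T,B)|\le C'(\|B'b\|+\beta^2+\|b\|^2).
\]
Scaling $B'$ shows that the part of $q(ee^T,B)$ quadratic in $B'$ vanishes, and that the part $\ell$ linear in $B'$ satisfies $|\ell|\le C'\|B'b\|$. So $\ell$ is bilinear in $b$ and $B'$, and at $B'=ff^T$ it is divisible by $b\cdot f$. By linearity in $B'$, there is a vector $\xi_e\in e^\perp$ with
\begin{equation}\label{equation:rankone}
q(ee^T,B)=\xi_e\cdot B'b+(\text{a quadratic form in }Be).
\end{equation}

\emph{Step 2: finding $\Xi$.} Since $q$ vanishes when $AB=0$, we can write $q(ee^T,ff^T)=(e\cdot f)\psi(e,f)$ for all vectors $e,f$, with $\psi$ of bidegree $(3,3)$. For a unit vector $e$ and $f\perp e$, put $B=(f+te)(f+te)^T$ in \eqref{equation:rankone}. The coefficient of $t$ gives $\psi(e,f)=\|f\|^2\,\xi_e\cdot f$. The Laplacian of this function on $e^\perp$ is $2(n+1)\,\xi_e\cdot f$. Therefore
\[
2(n+1)\|e\|^2\psi=\|f\|^2\big(\|e\|^2\Delta_f\psi-(e\cdot\nabla_f)^2\psi\big)
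\]
in the ring $\mathcal R=\mathbb R[e,f]/(e\cdot f)$.

This ring has unique factorization by Nagata's criterion: the first coordinate of $e$ is prime in $\mathcal R$, and inverting it yields a localized polynomial ring. The bigrading shows that $\|e\|^2$ and $\|f\|^2$ are non-associate irreducible elements. So $\|f\|^2$ divides $\psi$ in $\mathcal R$. The hypothesis is symmetric in $A$ and $B$, so $\|e\|^2$ does too. Thus $\psi=\|e\|^2\|f\|^2\,e^T\Xi f$ in $\mathcal R$ for some $\Xi$. Subtracting $\ip\Xi{A^2B^2}$ from $q$ preserves the hypothesis and makes every $\xi_e$ zero. We assume this has been done.

\emph{Step 3: the bound $|q|\le C'\|AB\|^2$.} In an orthonormal basis $e_1,\dots,e_n$, take $A=\diag(a_1,\dots,a_n)$ and write $q=\sum_{i\le j}a_ia_jq_{ij}(B)$. By \eqref{equation:rankone}, $q_{ii}$ is a quadratic form in row $i$ of $B$. Let $\rho_i=\|B^2e_i\|\ge\|Be_i\|^2$. For $i<j$, the hypothesis with only $a_i,a_j$ non-zero gives $|a_ia_jq_{ij}|\le C'(a_i^2\rho_i+a_j^2\rho_j)$, and hence $q_{ij}^2\le C'\rho_i\rho_j$.

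So $q_{ij}$ vanishes if row $i$ or row $j$ does. It also stays bounded when $b_{ij}=1$, the rest of these two rows is zero, and the other entries vary. This rules out the monomials $b_{ij}b_{kl}$ with $k,l\notin\{i,j\}$. Every monomial of $q_{ij}$ therefore has the form $b_{ik}b_{jl}$, so $q$ is a quadratic form in the entries $a_ib_{ik}$ of $AB$. Its coefficients are bounded uniformly over orthonormal bases, by compactness, and the bound follows.

\emph{Step 4: $q$ depends only on $AB$.} Let $g$ be invertible, and let $\Lambda$ and $\Gamma$ be invertible and diagonal. The symmetric matrices
\begin{equation}\label{equation:fibre}
A=g\Lambda\Gamma^{-1}g^T,\qquad B=(g^T)^{-1}\Gamma g^{-1}
\end{equation}
have product $M=g\Lambda g^{-1}$. By Step 3, $q(A,B)$ is a bounded Laurent polynomial in the entries of $\Gamma$, so it does not depend on $\Gamma$. This identity persists for complex $g,\Lambda,\Gamma$. If $\Lambda$ has distinct entries, then every complex symmetric pair with $AB=M$ has the form \eqref{equation:fibre}, since $BM=M^TB$ makes $g^TBg$ commute with $\Lambda$.

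So $q$ is constant on the general fibers of the complex map $(A,B)\mapsto AB$. It is thus a rational function of $AB$, say $q\cdot q_2(AB)=q_1(AB)$ with $q_1,q_2$ coprime. Every complex square matrix is a product of two symmetric matrices, by a theorem of Frobenius (see~\cite{Bosch}). Hence $q_1$ vanishes wherever $q_2$ does, and $q_2$ is constant. The polynomial $q_1/q_2$ is quadratic by homogeneity, and its real part serves as $\tilde q$.
\end{proof}

\subsection{No certificate for $n=13$}

Let $n=13$, and suppose $\frac12p_{8,4}=\sum_sq_s^2$. By Lemma~\ref{lemma:Q}, each $q_s$ satisfies the hypothesis of Lemma~\ref{lemma:structure}, and so has the form $\ip{\Xi_s}{A^2B^2}+\tilde q_s(AB)$. Now treat $X$ and $M$ as independent matrices. Let $\widehat Q(X,M)$ be the average of $\sum_s(\ip{\Xi_s}X+\tilde q_s(M))^2$ over simultaneous orthogonal conjugation. Then $\widehat Q\ge0$ everywhere, and $\widehat Q-Q$ vanishes at every pair $(A^2B^2,AB)$.

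The polynomial invariants of matrices under simultaneous orthogonal conjugation are generated by traces of words in the matrices and their transposes (see~\cite{Procesi}). So $\widehat Q-Q$ is a linear combination of products, of total weight $4$, of traces from Table~\ref{table:words}. On the set where $\tr(X)=\|M\|^2$, we may replace each factor $\tr(X)$ by $\tr(MM^T)$.

Distinct products of traces of words in $A$ and $B$ of total length $8$, with words taken up to rotation and reversal, are linearly independent for $n\ge8$. Indeed, a monomial with eight distinct indices is a disjoint union of cycles, from which the words can be read off. The only relations available are therefore the coincidences in Table~\ref{table:words}. Hence there are constants $\theta_1,\theta_2,\theta_3$ with
\begin{equation}\label{equation:dual}
Q+\theta_1E_1+\theta_2E_2+\theta_3E_3=\widehat Q\ge0\qquad\text{whenever }\tr(X)=\|M\|^2.
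\end{equation}

We evaluate at two pairs satisfying this trace condition. With $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, the first is
\[
M=(I_2+2J)\oplus0_{11},\qquad X=(-\tfrac12I_2-4J)\oplus I_{11}.
\]
Here $Z=4J\oplus0_{11}$, $s_4=2$, $k_4=32$, and $u=v=8$, so
\[
Q=174-272+46=-52,\qquad(E_1,E_2,E_3)=(-\tfrac{141}2,\,65,\,10).
\]
The second is
\[
M=\diag(14,-1,\dots,-1),\qquad X=M^2-\xi\,\diag(12,-1,\dots,-1),\qquad\xi=\tfrac{1203}{26}.
\]
Here $s_4=38428$, and
\[
(E_1,E_2,E_3)=(156\xi^2-4680\xi,\,-2340\xi,\,-360\xi)=36\xi\,(\tfrac{141}2,\,-65,\,-10),
\]
while $Q=35s_4+4E_1+16E_2=1344980-758\cdot36\xi$. Add $36\xi$ times \eqref{equation:dual} at the first pair to \eqref{equation:dual} at the second. The terms in $\theta_1,\theta_2,\theta_3$ cancel, and we get
\[
0\le1344980-810\cdot36\xi=-\tfrac{55000}{13}.
\]
This contradiction completes the proof of Theorem~\ref{theorem:main}(c).\qed

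\section{Proof of the criterion for all sizes}\label{section:transfer}

\begin{proof}[Proof of Theorem~\ref{theorem:transfer}]
One direction was noted in the introduction. For the other, suppose that for each $n$ we have $\tr(f)=\|\bv q\|^2$, with $\bv q=\sum_\mu\bv q_\mu\mu$ symmetrized. The sum runs over monomials of degree $k$, which we view as multigraphs on $\{1,\dots,n\}$ with edges colored by the letters. Implied constants below depend only on $f$.

Give the variables independent uniform random signs. A closed walk of length $2k$ has non-zero expectation only if it uses at most $k$ distinct edges, and so at most $k+1$ vertices. Thus $\mathbb E\,\tr(f)=O(n^{k+1})$. A squarefree monomial of degree $k$ is orthogonal to every other monomial of degree $k$. By Bessel's inequality, the sum of $\|\bv q_\mu\|^2$ over squarefree $\mu$ is $O(n^{k+1})$. A union of $c$ vertex-disjoint paths with $k$ edges in all has at least $\binom n{k+c}$ relabelings, so
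\begin{equation}\label{equation:decay}
\|\bv q_\mu\|^2=O(n^{1-c})\qquad\text{if $\mu$ consists of $c$ vertex-disjoint paths.}
\end{equation}

Choose $L=\lfloor(n-2)/(k-1)\rfloor$ internally disjoint paths of length $k$ from $1$ to $2$. For a word $w$ of length $k$, let $\bv q_{w,i}$ be the coefficient of the $i$th path colored by $w$. Put $G_n(w,w')=\ip{\bv q_{w,1}}{\bv q_{w',2}}$. By \eqref{equation:decay} and symmetrization, $G_n$ is bounded and differs by $O(1/n)$ from the Gram matrix of the vectors $\frac1L\sum_i\bv q_{w,i}$. So a subsequence of the $G_n$ converges to a positive semidefinite matrix $G$, and
\[
f'=\frac12\sum_{w,w'}G(w,w')\,w(w')^*
\]
is a sum of Hermitian squares.

Fix a colored cycle on $2k$ distinct vertices. It has $4k$ readings as a word, one for each starting vertex and direction. Its coefficient in $\tr(f)$ is the sum of the coefficients of $f$ at these readings. Its coefficient in $\|\bv q\|^2$ is the sum of $\ip{\bv q_\mu}{\bv q_\nu}$ over ordered partitions $(\mu,\nu)$ of its edges into two sets of size $k$. Unless $\mu$ and $\nu$ are arcs, each consists of at least two paths, and the term is $O(1/n)$ by \eqref{equation:decay}. An ordered pair of arcs corresponds to two readings $w(w')^*$, one from each end of $\mu$, and for both $\ip{\bv q_\mu}{\bv q_\nu}=G_n(w,w')$.

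In the limit, $f$ and $f'$ have the same coefficient sum over the readings of every cycle. Both are fixed by $*$, so they have the same coefficient sum over the rotations of every word. This means that $f-f'$ is a sum of commutators, and $f\in\Theta^2$.
\end{proof}

The walk count above is the usual one from the moment method for random matrices. The passage from symmetric certificates to a size-independent one is in the spirit of~\cite{RSST}.

\begin{proof}[Proof of Corollary~\ref{corollary:large-r}]
Let $x,y$ be non-commuting letters. For even $m$ and $r$, it is known that $S_{m,r}(x^2,y^2)\notin\Theta^2$ when $6\le r\le m-10$ or $(m,r)=(12,6)$ (see~\cite[Propositions~2.4 and~2.5]{Collins}), and when $(m,r)=(16,8)$ (see~\cite{CKP}). Up to exchanging $r$ and $m-r$, these are all the pairs in the corollary. Substituting squares for the letters preserves $\Theta^2$, so $S_{m,r}(x,y)\notin\Theta^2$, and Theorem~\ref{theorem:transfer} applies.
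\end{proof}

\subsection{Remarks}

For even $m$ and even $r\le m/2$, the results above and those of~\cite{Collins} decide whether $N(m,r)$ is finite, with two exceptions. One is the pair $(14,6)$. The other is the family $r=4$, $m\equiv4\pmod8$, where we prove only $N(m,4)\ge m/2$. By Theorem~\ref{theorem:transfer}, each of these pairs comes down to one semidefinite program that does not involve $n$. As we recall, computations in~\cite{CKP} give $S_{12,4}\in\Theta^2$ and $S_{14,6}\notin\Theta^2$, which would settle the two smallest. We have not checked those two statements and do not use them.

The exact value of $N(m,4)$ for $m=16,24,\dots$ remains open. The certificate of Section~\ref{section:lower} reaches only $n=4$ when $m=8$, so we do not expect the bound $m/2$ to be exact.

\end{document}
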